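\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,times}

\newtheorem{observation}{Observation}
\newcommand{\defined}[1]{\textbf{\emph{#1}}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pota}{\mathrm{PoTA}}
\newcommand{\mpota}{m\text{-}\mathrm{PoTA}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Transitions in Load Balancing and Matroid Congestion Games and the Cost of Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Transitions in Load Balancing and Matroid Congestion Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an $m$-transition, a notion due to Polevoy, every player takes her strategy from one of $m$ pure Nash equilibria. We determine how costly such a profile can be in unweighted load balancing games and, more generally, in unweighted matroid congestion games.
For nondecreasing subadditive costs, the worst ratio of its total cost to the optimum is $(1+o(1))\,m\ln m/\ln\ln m$. The lower bound needs only identical links of cost~$x$, with player-specific sets of allowed links, and its price of anarchy is $1+o(1)$. Hence the previously stated bound of $m$ times the price of anarchy fails by an unbounded factor.
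When the equilibria are strict, the worst ratio drops to $\Theta(m\sqrt{\ln m})$, so breaking ties by arbitrarily small amounts changes the order of the loss.
For polynomial costs of fixed degree~$d$ with nonnegative coefficients, both answers are raised to the power~$d$.
\end{abstract}

\section{Introduction}

Suppose that every player selects a link from her own list of allowed links, and that several equilibrium assignments are in circulation, for instance because several services recommend them. Each player follows one recommendation, unaware of which ones the others follow. Polevoy~\cite{Polevoy} calls the resulting profile a \defined{transition}, and an \defined{$m$-transition} if at most $m$ equilibria are involved. The worst ratio of its social cost to the optimum is the \defined{price of $m$-transition anarchy}, $\mpota$.

For congestion games with subadditive costs, Theorem~2 of~\cite{Polevoy} states that $\mpota\le m\cdot\poa$, where $\poa$ is the price of anarchy. The factor $m$ reflects collisions, since players who use a resource in different equilibria may all use it in the transition. There is, however, a second source of loss. Each player may follow precisely the equilibrium that is worst for her. Even if every equilibrium harms only a few players, every player may be harmed by some equilibrium. We quantify this effect for load balancing games and for their standard generalisation, matroid congestion games.

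Let the players be unweighted and the costs nondecreasing and subadditive. Then the worst cases, which are the same for the two classes of games, are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|}
 & \text{Nash equilibria} & \text{strict Nash equilibria}\\
\hline
m\text{-transitions} & \ (1+o(1))\,m\ln m/\ln\ln m\ & \Theta(m\sqrt{\ln m})\\
\hline
\text{all transitions, at most } n \text{ players}\ & (1+o(1))\,n\ln n/\ln\ln n & \Theta(n\sqrt{\ln n})\\
\hline
\end{array}
\]
For polynomial costs of fixed degree $d$ with nonnegative coefficients, each entry is raised to the power~$d$.

The upper bounds in the first row do not depend on the number of players or resources. The matching examples have only nearly optimal equilibria. Thus no bound of the form $O(m)\cdot\poa$ holds, even for linear costs and strict equilibria. We also find what governs the excess over~$m$. If each player can reach at most $\Delta$ resources, then the factor $\ln m/\ln\ln m$ becomes $\min\{\Delta,\ln m/\ln\ln m\}$, again with leading constant~$1$ as this minimum grows.

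The gap between the two columns is perhaps unexpected. Ties in an inefficiency example can often be removed at a negligible loss by perturbing the costs. Here one perturbation would have to preserve many equilibria at once, and our bounds show that this is impossible.

Section~\ref{sec:model} gives the definitions. We prove the upper bounds in Section~\ref{sec:upper} and construct the matching examples in Section~\ref{sec:lower}. Section~\ref{sec:background} discusses earlier work and the tools we borrow, and Section~\ref{sec:conclusion} concludes. Three auxiliary proofs appear in Appendix~\ref{sec:omitted}.

\section{Model}\label{sec:model}

A \defined{congestion game}~\cite{Rosenthal} has players $N=\{1,\dots,n\}$, a finite set $R$ of resources, and a strategy set $S_i\subseteq 2^R$ for each player~$i$. The \defined{load} $x_e(s)$ is the number of players using resource $e$ in profile~$s$. Resource $e$ has a nonnegative cost function $c_e$ on the nonnegative integers, with $c_e(0)=0$ by convention. Player $i$ pays $C_i(s)=\sum_{e\in s_i}c_e(x_e(s))$, and the \defined{social cost} is
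\[
\SC(s)=\sum_{i\in N}C_i(s)=\sum_{e\in R}x_e(s)\,c_e(x_e(s)).
\]
We denote its minimum by $\OPT$ and assume $\OPT>0$.

In a \defined{matroid congestion game}~\cite{ARV}, each $S_i$ is the set of bases of a matroid on $R$, which may depend on~$i$. A \defined{load balancing game} is the special case where every strategy is a single resource, called a \defined{link}. A game has \defined{access} at most $\Delta$ if the strategies of each player together contain at most $\Delta$ resources.

\begin{definition}
Let $d\ge1$. The costs are \defined{$d$-subadditive} if each function $\varphi_e=c_e^{1/d}$ is nondecreasing and satisfies $\varphi_e(x+y)\le\varphi_e(x)+\varphi_e(y)$. We call $\varphi_e(x)$ the \defined{level} of $e$ at load~$x$.
\end{definition}
For $d=1$, these are the nondecreasing subadditive costs. A polynomial of degree at most $d$ with nonnegative coefficients is $d$-subadditive, because then $\varphi_e(x)/x$ is nonincreasing. Costs given only up to load $n$ can be extended by their last value. We regard $d$ as fixed throughout.

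All equilibria in this paper are pure. A profile is a \defined{Nash equilibrium} if every player plays a best response, and it is \defined{strict} if every player plays her unique best response.

\begin{definition}[\cite{Polevoy}]
A profile $t$ is an \defined{$m$-transition} of a set $D$ of profiles if there are $s^1,\dots,s^m\in D$, not necessarily distinct, with $t_i\in\{s_i^1,\dots,s_i^m\}$ for every $i\in N$. Taking $D$ to be the set of Nash equilibria, $\mpota$ is the maximum of $\SC(t)/\OPT$ over its $m$-transitions.
\end{definition}
The case $m=1$ gives the price of anarchy, $\poa$. The case $m=n$ imposes no limit on the number of equilibria and gives the \defined{price of transition anarchy}, $\pota$. For $m\ge16$, we write
\[
L(m)=\frac{\ln m}{\ln\ln m}.
\]

A small game already shows that the inequality $\mpota\le m\cdot\poa$ needs correcting.
\begin{example}
Two players choose between two links with costs $x$ and $3x/2$. The equilibria are the two profiles that separate the players. Both cost $5/2$ and are optimal, so $\poa=1$. The $2$-transition with both players on the second link costs~$6$, which is $12/5$ times the optimum.
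\end{example}
The argument in~\cite[Lemma~1]{Polevoy} compares the values $c_e(x_e)$, whereas the social cost multiplies each of them by the load~$x_e$.

\section{Bounding Efficiency of Limited Transitions}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Consider a congestion game with $d$-subadditive costs.
\begin{enumerate}
\item\label{up:access} If it has access at most $\Delta$, then $\mpota\le\bigl(m(\Delta+2d+2)\bigr)^d$.
\item\label{up:weak} If it is a matroid congestion game, then $\mpota\le\bigl((1+o(1))\,mL(m)\bigr)^d$ as $m\to\infty$, where the $o(1)$ term depends only on $m$ and~$d$.
\item\label{up:strict} If it is a matroid congestion game and $m\ge2$, then every $m$-transition of strict equilibria costs at most $O_d\bigl((m\sqrt{\ln m})^d\bigr)\cdot\OPT$.
\end{enumerate}
\end{theorem}

The proof rests on three ideas.
\begin{description}
\item[Separating the collisions:] Collisions cost a factor of at most $m^d$. What remains is the total cost when each player is charged for her own worst equilibrium.
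\item[Bounding reuse:] To drive a player away from a cheap resource, many other players must occupy it. The same players could do this to different resources in different equilibria. We show that such reuse is limited at any level where the number of equilibria exceeding that level decays slowly. Strictness replaces the limit by its logarithm.
\item[Choosing the level:] There are only $m$ equilibria, so their number cannot decay quickly at many levels.
\end{description}

For the rest of this section, fix equilibria $s^1,\dots,s^m$ with loads $x_e^k=x_e(s^k)$, and an optimal profile $s^*$ with loads~$o_e$. Define
\[
W=\sum_{i\in N}\max_k C_i(s^k).
\]

\begin{lemma}\label{lem:merge}
Every transition $t$ of $s^1,\dots,s^m$ satisfies $\SC(t)\le m^dW$.
\end{lemma}
\begin{proof}
Partition the players into $N_1,\dots,N_m$ so that $t_i=s_i^k$ for $i\in N_k$. Fix a resource $e$, and let $y_k\le x_e^k$ be the number of players of $N_k$ who use it in~$t$. Subadditivity of $\varphi_e$ and the power mean inequality give $c_e(\sum_ky_k)\le m^{d-1}\sum_kc_e(y_k)$. Since $c_e$ is nondecreasing, Chebyshev's sum inequality yields
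\[
x_e(t)\,c_e(x_e(t))\le m^{d-1}\Bigl(\sum_ky_k\Bigr)\Bigl(\sum_kc_e(y_k)\Bigr)\le m^d\sum_ky_k\,c_e(x_e^k).
\]
Summing over $e$, we get $\SC(t)\le m^d\sum_k\sum_{i\in N_k}C_i(s^k)\le m^dW$.\qed
\end{proof}

For bounded access, a direct count suffices. Its proof is in the appendix.
\begin{lemma}\label{lem:access}
If the game has access at most $\Delta$, then $W\le(\Delta+2d+2)^d\,\OPT$.
\end{lemma}

\subsection{Reuse of Players in Matroid Games}

From now until the end of the section, the game is a matroid congestion game. Let $r_i$ be the rank function of player~$i$. The level that $i$ faces on $e$ in $s^k$ is
\[
w_i^k(e)=\begin{cases}\varphi_e(x_e^k)&\text{if } e\in s_i^k,\\ \varphi_e(x_e^k+1)&\text{otherwise.}\end{cases}
\]

\begin{observation}\label{obs:span}
In the matroid of player $i$, every resource $f$ is spanned by the set $\{e\in s_i^k: w_i^k(e)\le w_i^k(f)\}$. If $s^k$ is strict and $f\notin s_i^k$, then $f$ is spanned by the set $\{e\in s_i^k: w_i^k(e)< w_i^k(f)\}$.
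\end{observation}
\begin{proof}
The case $f\in s_i^k$ is trivial. Otherwise, consider the unique circuit in $s_i^k\cup\{f\}$. Player $i$ may replace any other element $e$ of this circuit by $f$, changing her cost by $w_i^k(f)^d-w_i^k(e)^d$. This change is nonnegative, and it is positive if $s^k$ is strict.\qed
\end{proof}

For $\tau\ge0$, let $K(\tau)$ be the set of resources that can be joined at level at most $\tau$ in all $m$ equilibria. Thus
\[
K(\tau)=\{e:\varphi_e(x_e^k+1)\le\tau\text{ for all }k\}.
\]
Define the nonincreasing functions
\[
\nu_i(\tau)=r_i(R)-r_i(K(\tau)),\qquad
\nu(\tau)=\sum_{i\in N}\nu_i(\tau),\qquad
\nu^*(\tau)=\sum_{e:\,\varphi_e(o_e)>\tau}o_e .
\]
By Observation~\ref{obs:span}, the elements of $s_i^k$ of level at most $\tau$ span $K(\tau)$. So, for every $k$, at most $\nu_i(\tau)$ elements of $s_i^k$ have level above~$\tau$. Integrating over $\tau$, we obtain
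\begin{equation}\label{eq:V}
W\le V:=\int_0^\infty\nu(\tau)\dd(\tau^d),\qquad\text{while}\qquad
\OPT=\int_0^\infty\nu^*(\tau)\dd(\tau^d).
\end{equation}
Here $V$ is finite, as $K(\tau)=R$ for large~$\tau$. Moreover, $|s_i^*\cap K(\tau)|\le r_i(K(\tau))$ implies
\begin{equation}\label{eq:nu}
\nu(\tau)\le\sum_{e\notin K(\tau)}o_e .
\end{equation}

Say that $e$ is \defined{above $\tau$} in $s^k$ if $\varphi_e(x_e^k)>\tau$, and let $G_e(\tau)$ be the number of indices $k$ for which this holds. The following lemma is the core of the upper bounds.

\begin{lemma}\label{lem:reuse}
Let $\tau\ge\delta>0$ and $B>1$. Let $H$ be a set of resources such that every $e\in H$ satisfies
\[
\varphi_e(1)\le\delta,\qquad G_e(\tau)\ge1,\qquad G_e(\tau-\delta)\le B\,G_e(\tau).
\]
Then, for every player $i$,
\begin{equation}\label{eq:reuse}
\sum_{k=1}^m\ \sum_{\substack{e\in s_i^k\cap H\\ e\text{ above }\tau\text{ in }s^k}}\frac1{G_e(\tau)}\ \le\ \kappa\,\nu_i(\tau)
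\end{equation}
holds with $\kappa=B$. If $s^1,\dots,s^m$ are strict, it holds with $\kappa=1+\ln B$.
\end{lemma}
\begin{proof}
We work in the matroid of player $i$ and abbreviate $G_e=G_e(\tau)$. Note that $H$ is disjoint from $K(\tau)$. Take a basis $J_0$ of $K(\tau)$. Extend it greedily, scanning $H$ in nondecreasing order of $G_e$, and let $J$ be the set of added elements. Then $|J|\le\nu_i(\tau)$. For $\zeta>0$, put $H_\zeta=\{e\in H:G_e\le\zeta\}$. The set $J_0\cup(J\cap H_\zeta)$ is a basis of $K(\tau)\cup H_\zeta$.

Let $I_\zeta^k$ consist of the elements of $s_i^k\cap H_\zeta$ that are above $\tau$ in $s^k$, and let $U(\zeta)=\sum_k|I_\zeta^k|$. The left-hand side of~\eqref{eq:reuse} equals $\int_0^\infty U(\zeta)\,\zeta^{-2}\dd\zeta$. We claim that
\begin{equation}\label{eq:claim}
U(\zeta)\le\sum_{f\in J\cap H_\zeta}BG_f,\qquad\text{and in the strict case}\qquad
U(\zeta)\le\sum_{f\in J\cap H_\zeta}\min\{BG_f,\zeta\}.
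\end{equation}
The lemma follows from this claim, since
\[
\int_{G_f}^\infty\frac{BG_f}{\zeta^2}\dd\zeta=B
\qquad\text{and}\qquad
\int_{G_f}^\infty\frac{\min\{BG_f,\zeta\}}{\zeta^2}\dd\zeta=1+\ln B .
\]

To prove~\eqref{eq:claim}, fix~$\zeta$. For $e\in H$, let $b_e$ be the least value of $\varphi_e$ that exceeds~$\tau$. We define two sets $J_1$ and $J_2$.
\begin{itemize}
\item In the general case, let $J_1=J\cap H_\zeta$ and $J_2=\emptyset$.
\item In the strict case, let $J_1=J\cap H_{\zeta/B}$. Extend $J_0\cup J_1$ greedily, scanning $H_\zeta$ in nondecreasing order of $b_e$, and let $J_2$ be the set of added elements.
\end{itemize}
In both cases $J_0\cup J_1\cup J_2$ is a basis of $K(\tau)\cup H_\zeta$, so $|J_2|=|(J\cap H_\zeta)\setminus J_1|$. Furthermore, every $e\in H_\zeta$ is spanned by
\[
J(e)=J_0\cup J_1\cup\{f\in J_2:b_f\le b_e\}.
\]

Fix $k$, write $w=w_i^k$ and $I=I_\zeta^k$, and let
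\[
X^k=\{f\in J_1:w(f)>\tau\}\ \cup\ \{f\in J_2:f\text{ is above }\tau\text{ in }s^k\}.
\]
We show that $|I|\le|X^k|$. Let $F$ be the span of $(s_i^k\setminus I)\cup X^k$. Since $s_i^k$ is a basis, it suffices to prove $I\subseteq F$. Suppose not, and choose $e\in I\setminus F$ with the least~$w(e)$. Then $F$ contains every $e'\in s_i^k$ with $w(e')<w(e)$. Consider any $f\in J(e)\setminus X^k$.
\begin{itemize}
\item If $w(f)\le\tau$, then $w(f)<w(e)$, and Observation~\ref{obs:span} gives $f\in F$.
\item If $w(f)>\tau$, then $f$ belongs to $J_2$ and is not above $\tau$ in~$s^k$. Hence $f\notin s_i^k$ and $\varphi_f(x_f^k)\le\tau<\varphi_f(x_f^k+1)$. It follows that $w(f)=b_f\le b_e\le w(e)$. Since $J_2\ne\emptyset$, we are in the strict case, and the second part of Observation~\ref{obs:span} gives $f\in F$.
\end{itemize}
Thus $J(e)\subseteq F$, and so $e\in F$, a contradiction.

Therefore, $U(\zeta)\le\sum_k|X^k|$. If $f\in J_1\cap X^k$, then $\varphi_f(x_f^k)\ge w(f)-\varphi_f(1)>\tau-\delta$. So each $f\in J_1$ lies in at most $G_f(\tau-\delta)\le BG_f$ of the sets~$X^k$. Each $f\in J_2$ lies in $G_f\le\zeta$ of them. Hence $U(\zeta)\le\sum_{f\in J_1}BG_f+\zeta|J_2|$, which is~\eqref{eq:claim} in both cases.\qed
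\end{proof}

\subsection{Choosing the Level}

\begin{lemma}\label{lem:levels}
Let $a\ge1$ be an integer, let $B>1$, and put $\Lambda=2a+1+\lceil\log_Bm\rceil$. With $\kappa$ as in Lemma~\ref{lem:reuse}, every $\delta>0$ satisfies
\[
\nu(\Lambda\delta)\le\nu^*(\delta)+\frac{\kappa\Lambda}{a^2}\,\nu(a\delta).
\]
\end{lemma}
\begin{proof}
Let $A=\{e\notin K(\Lambda\delta):o_e\ge1,\ \varphi_e(o_e)\le\delta\}$. By~\eqref{eq:nu}, we have $\nu(\Lambda\delta)\le\nu^*(\delta)+\sum_{e\in A}o_e$. Every $e\in A$ has $\varphi_e(1)\le\delta$, and therefore $G_e((\Lambda-1)\delta)\ge1$. For $j=a+1,\dots,\Lambda-1$, define
\[
A_j=\{e\in A:G_e((j-1)\delta)\le B\,G_e(j\delta)\}.
\]
For a fixed $e\in A$, there are $a+\lceil\log_Bm\rceil$ ratios $G_e((j-1)\delta)/G_e(j\delta)$. Each is at least $1$, and their product is at most~$m$. At most $\log_Bm$ of them exceed $B$, so $e$ belongs to at least $a$ of the sets~$A_j$.

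If $e\in A$ is above $j\delta$ in $s^k$, then $x_e^k>a\,o_e$, because $\varphi_e(a\,o_e)\le a\delta$. We apply Lemma~\ref{lem:reuse} with $\tau=j\delta$ and $H=A_j$, and sum over the players. This gives
\[
a\sum_{e\in A_j}o_e\ \le\ \sum_{e\in A_j}\frac1{G_e(j\delta)}\sum_{k:\,\varphi_e(x_e^k)>j\delta}x_e^k\ \le\ \kappa\,\nu(j\delta)\ \le\ \kappa\,\nu(a\delta).
\]
Summing over $j$ yields $a^2\sum_{e\in A}o_e\le\kappa\Lambda\,\nu(a\delta)$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Part~\ref{up:access} follows from Lemmas~\ref{lem:merge} and~\ref{lem:access}, which do not use matroids. For the other parts, Lemma~\ref{lem:merge} and~\eqref{eq:V} show that it suffices to bound~$V$. Integrating Lemma~\ref{lem:levels} with respect to $\mathrm{d}(\delta^d)$ gives $V/\Lambda^d\le\OPT+\kappa\Lambda V/a^{d+2}$, that is,
\[
(1-\eta)\,V\le\Lambda^d\,\OPT,\qquad\text{where }\ \eta=\frac{\kappa\Lambda^{d+1}}{a^{d+2}}.
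\]

For part~\ref{up:weak}, write $\lambda=\ln\ln m$, and take $a=\lceil L(m)/\lambda\rceil$ and $\kappa=B=(\ln m)/\lambda^{d+4}$. Then $B>1$ for large $m$, we have $\Lambda=(1+o(1))L(m)$, and $\eta\le(1+o(1))/\lambda=o(1)$. Hence $V\le((1+o(1))L(m))^d\,\OPT$.

For part~\ref{up:strict}, write $\sigma=\sqrt{\ln m}$, and take $B=\exp(\sigma)$ and $a=\lceil2\cdot3^{d+1}(\sigma+2)\rceil$. Then $\kappa=1+\sigma$ and $\Lambda\le2a+\sigma+2\le3a$, so $\eta\le3^{d+1}\kappa/a\le1/2$. Hence $V\le2(3a)^d\,\OPT=O_d(\sigma^d)\cdot\OPT$.\qed
\end{proof}

\section{Load Balancing Games}\label{sec:lower}

We now show that load balancing games attain these bounds, even when all their equilibria are nearly optimal.

\begin{theorem}\label{thm:lower}
Fix $d\ge1$.
\begin{enumerate}
\item\label{low:weak} Let $\mu=\min\{\Delta,L(m)\}$, where $\Delta=\infty$ is allowed. Whenever $\mu$ is large enough, there is a load balancing game with access at most $\Delta$ and cost $x^d$ on every link such that, as $\mu\to\infty$,
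\[
\poa=1+o(1)\qquad\text{and}\qquad\mpota\ge\bigl((1-o(1))\,m\mu\bigr)^d .
\]
\item\label{low:strict} For every $\varepsilon>0$ there is $c>0$ such that, for all large $m$, some load balancing game with costs $\alpha_ex^d$, where $1\le\alpha_e\le1+\varepsilon$, has only strict equilibria and satisfies
\[
\poa\le1+\varepsilon\qquad\text{and}\qquad\mpota\ge\bigl(c\,m\sqrt{\ln m}\bigr)^d .
\]
\end{enumerate}
\end{theorem}

Both parts use one construction, whose plan is as follows.
\begin{description}
\item[A hub:] All $n$ players can be alone on their links. One further link, the hub, is allowed to everybody. The bad transition puts everybody on the hub.
\item[Filling the hub:] A group of $h$ players stays on the hub if all their other links have load~$h$. Those links are kept full by neighbouring links of load at least $h-1$, and so on. Expansion provides enough players to build this configuration around every group.
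\item[The effect of ties:] With ties, the load may drop at every step away from the group, so $h^{(1+o(1))h}$ links are involved. Without ties, it may drop only on a step to a slower link, and our estimate becomes $\exp(O(h^2))$.
\end{description}

\subsection{The Construction}

Take integers $q\ge4$ and $p\ge1$, and set
\[
\ell=pq,\qquad h=p(q-3),\qquad\gamma=2/\sqrt q .
\]
Let $n$ be a positive multiple of $(q-3)\ell$. There is a set $E$ of $n$ \defined{ordinary links}. Each has a \defined{type} $\theta_e\in\{1,\dots,\ell\}$, and there are $n/\ell$ links of each type. A \defined{layer} is a partition of $E$ into $n/\ell$ \defined{blocks}, each containing one link of every type. We use $q$ layers and count blocks of different layers as distinct. A random choice, analysed in the appendix, gives the following.

\begin{lemma}\label{lem:expander}
The $q$ layers can be chosen so that:
\begin{enumerate}
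\item[(a)] every $A\subseteq E$ with $|A|\le n/(21q^2\ell^2)$ meets at least $(q-2)|A|$ blocks;
\item[(b)] every $A\subseteq E$ with $|A|\ge\gamma n$ misses less than a $\gamma$ fraction of the blocks.
\end{enumerate}
\end{lemma}

Each block has $p$ players of its own, which makes $n$ players in total. A player may choose any link of her block or the \defined{hub}, an additional link of type~$0$. The bipartite graph joining the players to their allowed ordinary links is $\ell$-regular, so it has a perfect matching. We fix one and call a player's matched link her \defined{home}.

Every link, including the hub, has cost $c_e=\varphi_e^d$, where
\[
\varphi_e(x)=(1+\xi\theta_e)\,x .
\]
The \defined{tied game} has $\xi=0$, and the \defined{perturbed game} has $0<\xi<1/(\ell n)$. In the perturbed game, the levels at loads $1,\dots,n$ are ordered by load first and by type second. The allowed links of a player have distinct types, so every equilibrium of the perturbed game is strict.

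In both games, sending everybody home shows that
\begin{equation}\label{eq:opt}
n\le\OPT\le(1+\xi\ell)^d\,n .
\end{equation}
For large $q$, property~(b) forces most players to be alone in any equilibrium. This gives the next lemma, also proved in the appendix.

\begin{lemma}\label{lem:poa}
Both games satisfy $\poa\le(1+\xi\ell)^d\,(1+O_d(q^{-1/2}))$.
\end{lemma}

\subsection{Equilibria That Fill the Hub}

Put $Z=(q\ell)^h$ for the tied game and $Z=q\ell\,(q+1)^{\ell h}$ for the perturbed game. We shall need
\begin{equation}\label{eq:size}
n\ge21q^2\ell^2Z .
\end{equation}
We use the Mendelsohn--Dulmage theorem~\cite{MD}: if one matching of a bipartite graph covers a set of vertices on the left, and another covers a set on the right, then some matching covers both sets.

\begin{lemma}\label{lem:fill}
Assume~\eqref{eq:size}. Choose $q-3$ blocks of one layer, let $E_0$ be their union, and let $Q$ be any set of players of these blocks. Then the players outside $Q$ can be assigned to allowed ordinary links so that all loads are at most $h$, the links of $E_0$ have load exactly $h$, and no assigned player gains by moving to another ordinary link.
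\end{lemma}
\begin{proof}
We first define target loads. A \emph{step} leads from a link $e$ to a different link $f$ in a common block. In the tied game, every step has length~$1$. In the perturbed game, the step has length $1$ if $\theta_f>\theta_e$ and length $0$ if $\theta_f<\theta_e$. Let $\operatorname{dist}(e)$ be the least length of a walk from $E_0$ to $e$, and set
\[
y_e=\max\{h-\operatorname{dist}(e),0\},\qquad Y=\{e\in E:y_e\ge1\}.
\]

We check that $|Y|\le Z$, using $|E_0|\le q\ell$. In the tied game, a link and its neighbours number at most $q\ell$, so $|Y|\le|E_0|(q\ell)^{h-1}\le Z$. In the perturbed game, cut a walk of length at most $h-1$ before each step of length~$1$. This splits it into $h$ runs, some possibly empty. Within a run, the types of the links entered strictly decrease. Given its starting link, a run is therefore determined by stating, for each type, whether it is entered and, if so, through which layer. Hence $|Y|\le|E_0|(q+1)^{\ell h}\le Z$.

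Next, we realise the target loads. Give each ordinary link $\max\{y_e,1\}$ seats, and join each player outside $Q$ to the seats of her allowed links. The homes provide a matching that covers all these players. By~\eqref{eq:size} and Lemma~\ref{lem:expander}(a), any $A\subseteq Y$ meets at least $(q-2)|A|$ blocks. At most $|A|$ of them lie in the chosen layer. So at least $p(q-3)|A|=h|A|$ players outside $Q$ have an allowed link in $A$, while $A$ has at most $h|A|$ seats. By Hall's theorem, some matching covers all the seats of~$Y$. The Mendelsohn--Dulmage theorem now gives an assignment of all players outside $Q$ with loads
\[
x_e=y_e\quad(e\in Y),\qquad x_e\le1\quad(e\in E\setminus Y).
\]
Among all such assignments, take one that minimises $\sum_e\theta_ex_e$. Its loads are at most $h$, and equal to $h$ on~$E_0$.

Finally, consider a player on $e$ and another link $f$ of her block. Suppose $e\in Y$. Then $x_f+1\ge y_f+1\ge x_e$, so she does not gain in the tied game. Nor does she gain in the perturbed game if $\theta_f>\theta_e$. If instead $\theta_f<\theta_e$ in the perturbed game, the step from $e$ to $f$ has length $0$, so $x_f+1>x_e$ and again she does not gain. Suppose now that $e\notin Y$, so she is alone. She can gain only if $f$ is empty and $\theta_f<\theta_e$. But then $f\notin Y$, and her move would contradict the minimality of the assignment.\qed
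\end{proof}

\begin{proposition}\label{prop:hub}
If~\eqref{eq:size} holds and $n\le mh$, then $\mpota\ge\bigl(n/(1+\xi\ell)\bigr)^d$.
\end{proposition}
\begin{proof}
Split each layer into collections of $q-3$ blocks. This partitions the players into $n/h\le m$ groups of size~$h$. For a group $Q$, put $Q$ on the hub and assign the other players by Lemma~\ref{lem:fill}. A player of $Q$ has level $h$, and any move would give her level at least $h+1$. Any other player has level less than $h+1$, which is the level she would have on the hub. So this profile is an equilibrium.

Let every group follow its own equilibrium. This $m$-transition puts all $n$ players on the hub and costs $n^{d+1}$. The claim follows from~\eqref{eq:opt}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
In each part, we choose $p$ and $q$ so that
\begin{equation}\label{eq:half}
21q^2\ell^2Z\le m/2 .
\end{equation}
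We then let $n$ be the largest multiple of $(q-3)\ell$ that is at most~$mh$. In both parts $q\ell\le\ln m$ eventually holds, so $n=(1-o(1))mh$ and~\eqref{eq:size} is satisfied.

For part~\ref{low:weak}, take the tied game with $q=\lfloor\ln\mu\rfloor$ and $p=\lfloor(\mu-1)/q\rfloor$. Its access is $\ell+1\le\mu\le\Delta$, and $h=(1-o(1))\mu$. We have $q\ell\le L(m)\ln L(m)\le\ln m$ and $h+2\le\ell-1\le L(m)-2$. Since $(\ln m)^{L(m)}=m$, it follows that
\[
21q^2\ell^2Z=21(q\ell)^{h+2}\le21m/(\ln m)^2,
\]
which gives~\eqref{eq:half} for large~$\mu$. As $q\to\infty$, Lemma~\ref{lem:poa} and Proposition~\ref{prop:hub} prove the claim.

For part~\ref{low:strict}, take the perturbed game. Fix $q$ so large that the $O_d(q^{-1/2})$ term in Lemma~\ref{lem:poa} is at most $\varepsilon/2$, and let
\[
p=\Bigl\lfloor\frac1q\sqrt{\frac{\ln m}{2\ln(q+1)}}\Bigr\rfloor .
\]
Then $h=\Theta(\sqrt{\ln m})$ and $(q+1)^{\ell h}\le(q+1)^{\ell^2}\le\sqrt m$, which gives~\eqref{eq:half} for large~$m$. Choose $\xi$ small enough that $(1+\xi\ell)^d(1+\varepsilon/2)\le1+\varepsilon$. Lemma~\ref{lem:poa} and Proposition~\ref{prop:hub} again prove the claim.\qed
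\end{proof}

\subsection{Tight Bounds}

Since $\poa\ge1$ in every game, Theorems~\ref{thm:upper} and~\ref{thm:lower} also identify the factor that must replace $m$ in the inequality $\mpota\le m\cdot\poa$ for matroid games.

\begin{corollary}
Fix $d\ge1$, and let $\mu=\min\{\Delta,L(m)\}\to\infty$. Over the matroid congestion games with $d$-subadditive costs and access at most $\Delta$, the suprema of $\mpota$ and of $\mpota/\poa$ are both $((1+o(1))\,m\mu)^d$. Over those with only strict equilibria and unrestricted access, both suprema are $\Theta_d((m\sqrt{\ln m})^d)$. The same holds for load balancing games.
\end{corollary}

Slowing down the hub extends the answer to unlimited transitions.

\begin{corollary}
Fix $d\ge1$. Over the matroid congestion games with $d$-subadditive costs and at most $n$ players, the supremum of $\pota$ is $((1+o(1))\,nL(n))^d$ as $n\to\infty$. Over those with only strict equilibria, it is $\Theta_d((n\sqrt{\ln n})^d)$. The same holds for load balancing games.
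\end{corollary}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper} with $m=n$. For the lower bounds, choose $p$ and $q$ as in the proof of Theorem~\ref{thm:lower}, with $m=n$, $\Delta=\infty$ and $\varepsilon=1$. Build the game with $n'$ players, where $n'=(1-o(1))n$ is the largest multiple of $(q-3)\ell$ that is at most~$n$. By~\eqref{eq:half}, condition~\eqref{eq:size} holds for~$n'$.

Change the level of the hub to~$hx$. In the perturbed game, the hub's levels are integers and those of occupied ordinary links are not, so all equilibria remain strict. For each player $i$, apply Lemma~\ref{lem:fill} with $Q=\{i\}$ and put $i$ on the hub. She has level $h$ and would have at least $h+1$ elsewhere. The others have level less than $h+1$ and would have $2h$ on the hub. So this is an equilibrium. The transition with everybody on the hub costs $n'(hn')^d$, and $\OPT\le(1+\xi\ell)^dn'$ still holds. Hence $\pota\ge(hn'/(1+\xi\ell))^d$.\qed
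\end{proof}

\section{Background}\label{sec:background}

Transitions, limited transitions and their prices were introduced by Polevoy~\cite{Polevoy}. His Theorem~2 is the closest earlier statement, and its accompanying example on parallel links has $\mpota=m$ for $m$ players. Our transition, like his, gathers all players on one link. The new ingredient is that each constituent equilibrium already places many players there, although the optimum leaves everybody alone.

For a single equilibrium and affine costs, the price of anarchy of congestion games is $5/2$~\cite{AAE,CK}. Load balancing games attain this value~\cite{CFKKM}, and Bil\`o and Vinci~\cite{BV} extend that equality to broad classes of costs. Matroid congestion games were studied by Ackermann, R\"oglin and V\"ocking~\cite{ARV}.

Factors of the form $\log/\log\log$ are familiar from the \emph{maximum} load of one equilibrium; see Czumaj and V\"ocking~\cite{CV} and, for restricted links, Awerbuch et al.~\cite{AART} and Gairing et al.~\cite{GLMM}. From that literature we take the idea of supporting a high load by successive rings of smaller loads, and the factorial decay used for Lemma~\ref{lem:poa}. Those bounds depend on the size of the game, and the examples need to harm only one player. Our bounds depend on the number of equilibria, and our examples harm every player of the same game.

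Hill, Collins and Brown~\cite{HCB} show that players in games attaining the worst-case price of anarchy are indifferent between their equilibrium and optimal strategies. They also bound that price in terms of a stability margin. Part~\ref{up:strict} of Theorem~\ref{thm:upper} requires no quantitative margin and changes the order of growth.

Several of our techniques have well-known origins. Lemma~\ref{lem:levels} is a good-$\lambda$ inequality in the style of Burkholder and Gundy~\cite{BG}. Finding a level of slow decay is a region-growing argument, as in Leighton and Rao~\cite{LR}. The logarithm in Lemma~\ref{lem:reuse} arises much like the harmonic sum in the analysis of Fakcharoenphol, Rao and Talwar~\cite{FRT}. Lemma~\ref{lem:expander} is the usual union bound for random expanders; see~\cite{HLW}.

\section{Conclusions and Future Work}\label{sec:conclusion}

In unweighted matroid congestion games with nondecreasing subadditive costs, combining $m$ equilibria can cost $(1+o(1))\,m\ln m/\ln\ln m$ times the optimum, and no more. Making every equilibrium nearly optimal does not prevent this loss. Removing ties lowers the worst case to $\Theta(m\sqrt{\ln m})$, and giving each player a bounded number of resources lowers it to $O(m)$.

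For strict equilibria, we have determined the order of growth but not the leading constant. Our estimates also treat $d$ as fixed, and they concern only exact pure equilibria of unweighted players. It would be interesting to find that constant, and to learn whether the gap between strict and non-strict equilibria persists for weighted players.

\appendix
\section{Omitted Proofs}\label{sec:omitted}

We begin with the bound for games of limited access.

\begin{proof}[of Lemma~\ref{lem:access}]
Let $M_e=\max_kx_e^k$. In an equilibrium attaining this maximum, each of the $M_e$ users $i$ of $e$ pays $c_e(M_e)\le\max_kC_i(s^k)$ for it. A player is counted in this way for at most $\Delta$ resources. Also, player $i$ may deviate to $s_i^*$ in every equilibrium. These two facts give
\begin{equation}\label{eq:two}
\sum_eM_e\,c_e(M_e)\le\Delta W\qquad\text{and}\qquad W\le\sum_eo_e\,c_e(M_e+1).
\end{equation}
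A resource with $o_ec_e(o_e)=0$ contributes nothing to the last sum, since either $o_e=0$ or, by subadditivity, $c_e$ vanishes identically.

Draw a resource $e$ with probability $o_ec_e(o_e)/\OPT$. Define the random variables $z=\varphi_e(M_e)/\varphi_e(o_e)$ and $y=\max\{z-1,0\}$. Monotonicity and subadditivity give $\varphi_e(M_e+1)\le(z+1)\varphi_e(o_e)$ and $z\le\lceil M_e/o_e\rceil$. The latter implies $y\le M_e/o_e$. Writing $v=(W/\OPT)^{1/d}$, we deduce from~\eqref{eq:two} that
\[
v\le\|z+1\|_d\le\|y\|_{d+1}+2
\qquad\text{and}\qquad
\mathbb E\bigl[y^{d+1}\bigr]\le\mathbb E\Bigl[\frac{M_e}{o_e}\,z^d\Bigr]\le\Delta v^d .
\]
If $v\le2$, we are done. Otherwise, Bernoulli's inequality yields
\[
\Delta\ge v\,(1-2/v)^{d+1}\ge v-2(d+1),
\]
as required.\qed
\end{proof}

Next, we construct the layers.

\begin{proof}[of Lemma~\ref{lem:expander}]
Label the blocks in advance. Independently for each layer and each type, place the links of that type in the blocks of that layer by a uniformly random bijection.

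For~(a), fix a set $A$ of size $k\le n/(21q^2\ell^2)$ and reveal its $qk$ placements one at a time. Call a placement a \emph{repeat} if its block already contains a revealed link of~$A$. Suppose that $j\le k$ blocks of the current layer have been hit, $u$ of them by links of the current type. The conditional probability of a repeat is then $(j-u)/(n/\ell-u)\le k\ell/n$. If $A$ violates~(a), there are at least $2k$ repeats. So the probability that some set of size $k$ violates~(a) is at most
\[
\binom nk\binom{qk}{2k}\Bigl(\frac{k\ell}n\Bigr)^{2k}\le\Bigl(\frac{\mathrm e^3q^2\ell^2k}{4n}\Bigr)^k\le4^{-k},
\]
using $\mathrm e^3<21$. The sum over $k\ge1$ is at most $1/3$.

For~(b), fix $A$ with $|A|\ge\gamma n$. Fix also a family containing a fraction $\beta_j$ of the blocks of layer $j$, where $\sum_j\beta_j\ge\gamma q$. The probability that $A$ misses the whole family is at most
\[
\prod_j(1-\beta_j)^{|A|}\le\exp(-\gamma^2qn)=\exp(-4n).
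\]
There are $n$ links and at most $n$ blocks, hence at most $4^n$ choices of $A$ and the family. So~(b) fails with probability at most $(4/\mathrm e^4)^n<1/3$. Both properties therefore hold with positive probability.\qed
\end{proof}

Finally, we bound the price of anarchy of the two games.

\begin{proof}[of Lemma~\ref{lem:poa}]
Consider any equilibrium of either game. If a player is on a link of load $x$, then all her allowed links have load at least $x-1$. Let $U_j$ be the number of players on links of load at least $j$, including the hub.

We first show that $U_2\le2\gamma n$. Suppose that at least $\gamma n$ ordinary links are empty. The block of any player counted in $U_2$ misses all of them, so Lemma~\ref{lem:expander}(b) gives $U_2\le\gamma n$. Otherwise, more than $(1-\gamma)n$ links are occupied. Then $\sum_e\max\{x_e-1,0\}\le\gamma n$, and so $U_2\le2\gamma n$.

For $j\ge3$, the homes of the players counted in $U_j$ are distinct links of load at least $j-1$. Hence $U_{j-1}\ge(j-1)U_j$, and so $U_j\le2\gamma n/(j-1)!$ for all $j\ge2$. The equilibrium therefore costs at most
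\[
(1+\xi\ell)^d\Bigl(n+\sum_{j\ge2}j^dU_j\Bigr)\le(1+\xi\ell)^d\,n\Bigl(1+2\gamma\sum_{j\ge2}\frac{j^d}{(j-1)!}\Bigr).
\]
The series converges, $\gamma=2/\sqrt q$, and $\OPT\ge n$ by~\eqref{eq:opt}.\qed
\end{proof}

\end{document}
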